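# SHARP QUANTITATIVE FORMS OF THE BASIC CONDITION FOR OPTIMAL SEARCH FOR A MOVING TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For discrete time and exponential detection, Brown and Stone showed that a search plan is optimal exactly when no reallocation within a single time period improves it. We determine which detection functions obey this basic condition, and how much a plan can lose when it satisfies the condition only approximately.

Let $b$ be a continuous nondecreasing detection function. Let $\Delta$ be the shortfall of a plan from the best detection probability, and $\delta$ the sum of the gains available from single-period reallocations. The basic condition is sufficient in every problem if and only if $b$ is concave and differentiable on $(0,\infty)$. If $b$ is concave and twice continuously differentiable there, with $\kappa=\sup z^2|b''(z)|<\infty$, then

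$$\Delta\le\delta+2\sqrt{\kappa\delta}$$

whatever the motion, horizon, effort, and sweep widths. The coefficient $2\sqrt\kappa$ is best possible for each such $b$. For exponential detection it equals $4/e$.

For exponential detection we also find, for each target motion, the best constants in a two-sided linear form of the condition, uniformly over efforts and time-dependent sweep widths. Finally, we show that the worst-case error of Brown's algorithm after $k$ passes through $T$ periods has exact order $T/k$ when detection is exponential, $T\ge4$, and $k\ge T^2$.

## PREFACE

This paper strengthens the main theorem of Stone, Brown, Buemi, and Hopkins, reference [a], which was published in references [b] and [c]. Stromquist and Stone, reference [d], generalized the multiplier conditions, and reference [e] gives a modern account. These conditions characterize exact optimality.

The closest quantitative result known to us is Washburn's bound on the shortfall, reference [f], obtained by linearizing the detection probability. It can be arbitrarily large for an almost optimal plan. Neglecting a cell with probability $\epsilon$ and sweep width $\epsilon^{-2}$ costs at most $\epsilon$, but leaves a marginal return of $1/\epsilon$. Our bounds use gains that can actually be realized, each of which is at most the shortfall.

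General convergence rates for coordinate methods, such as those of references [g] and [h], have constants that depend on the instance. That cyclic order can be slower than random order is known for other convex problems; see references [i] and [j]. We know of no earlier rate for Brown's algorithm that is uniform over search problems.

Several ideas are borrowed. Summing small unilateral moves toward a competing plan is the local smoothness method of Roughgarden and Schoppmann, reference [k]. In finite spaces, the upper inequality in the lemma of Chapter III is the dual form of a theorem of Anari, Jain, Koehler, Pham, and Vuong, reference [l]. Duality with entropy for forward and reverse inequalities of this kind is treated in reference [m]. The variance estimate for Markov chains is Peligrad's, reference [n], and it is combined here with the classical Birkhoff–Hopf coefficient. Proofs are included for completeness.

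# CHAPTER I

# INTRODUCTION

This chapter fixes the model and the notation. Chapter II finds the scope of the basic condition and its sharp form for arbitrary motion. Chapter III treats a given motion, and Chapter IV treats the algorithm.

## Basic Search Problem

*Target motion.* The search space $Y$ carries a $\sigma$-finite measure $\mu$. The target follows a process $X=(X_1,\dots,X_T)$, and each $X_t$ has a density with respect to $\mu$. The joint law is otherwise arbitrary. A problem is *finite* if $Y$ is a finite set of cells with counting measure.

*Search plans.* A plan $\psi$ consists of measurable functions $\psi_t:Y\to[0,\infty)$ with $\int\psi_t\,d\mu\le m(t)<\infty$. The sweep widths $W_t:Y\to[0,\infty)$ are measurable and need not be bounded. The *exposures* are

$$z_t=W_t(X_t)\psi_t(X_t),\qquad Z=\sum_t z_t.$$

Those of a second plan $\varphi$ are written $z_t^\varphi$ and $Z^\varphi$.

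*Detection function.* Throughout, $b:[0,\infty)\to[0,1]$ is continuous and nondecreasing. The detection probability and the shortfall are

$$P[\psi]=E\,b(Z),\qquad \Delta=\sup_\varphi P[\varphi]-P[\psi].$$

## Basic Necessary and Sufficient Conditions

Let $\delta_t$ be the supremum of the increase in $P$ obtainable by changing $\psi_t$ alone, and put $\delta=\sum_t\delta_t$. The *basic condition* is $\delta=0$. It is always necessary for optimality, since $\delta_t\le\Delta$.

When $b(z)=1-e^{-z}$, one finds $\delta_t$ by solving a stationary target problem, with the law of $X_t$ conditioned on failure in the other periods. In the general concave setting of reference [a], the multiplier conditions (VI-6) imply $\delta=0$ by the tangent inequality. The discrete-time sufficiency theorems of that reference thus follow from the case $\delta=0$ of Theorem 1 below.

## Description of Basic Algorithm

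Let $b$ be concave, and let $\Xi_t\psi$ be obtained by replacing $\psi_t$ with any best allocation for period $t$. Such an allocation exists. By Komlós' theorem, reference [o], an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. For a maximizing sequence, the limit is feasible by Fatou's lemma and optimal by concavity and bounded convergence.

A *pass* applies $\Xi_1,\dots,\Xi_T$ in that order. Repeated passes give Brown's algorithm for exponential $b$, and the algorithm proposed in Chapter V of reference [a] for other $b$.

# CHAPTER II

# THE BASIC CONDITION FOR ARBITRARY TARGET MOTION

The first section states the results. The second proves the inequalities, and the third gives examples showing that the hypotheses and the constant cannot be improved.

## Statement of Results

Suppose $b$ is concave and differentiable on $(0,\infty)$. Then $b'$ is continuous there, and $\sigma=-db'$ is a nonnegative measure. For $0<\theta<1$ put $\eta=\theta/(1-\theta)$, so that $1/\theta=1+1/\eta$. For $x>0$ define

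$$
\begin{aligned}
c_-(x)&=\frac{b(x)-b(x-\theta x)}{\theta}-xb'(x)=\int_{x-\theta x}^{x}\Big(x-\frac{x-z}{\theta}\Big)\sigma(dz),\\
c_+(x)&=xb'(x)-\frac{b(x+\eta x)-b(x)}{\eta}=\int_x^{x+\eta x}\Big(z-\frac{z-x}{\theta}\Big)\sigma(dz).
\end{aligned}\tag{II-1}
$$

The integral forms follow from Fubini's theorem. Let $c(\theta)=\sup_{x>0}\max\{c_-(x),c_+(x)\}$.

**THEOREM 1.** *For a continuous nondecreasing detection function $b$, the following are equivalent.*

*(i) In every finite problem, each plan satisfying the basic condition is optimal.*

*(ii) $b$ is concave and is differentiable on $(0,\infty)$.*

*(iii) There is a function $\omega_b$, with $\omega_b(0)=\omega_b(0+)=0$, such that $\Delta\le\omega_b(\delta)$ for every plan in every problem.*

*When these hold, $c(\theta)\to0$ as $\theta\to0$, and*

$$\Delta\le\delta/\theta+2c(\theta)\qquad\text{for }0<\theta<1.\tag{II-2}$$

No bound on $b'$ or on the effort density is assumed.

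**THEOREM 2.** *Suppose $b$ is concave and is twice continuously differentiable on $(0,\infty)$, with $\kappa=\sup_{z>0}z^2|b''(z)|<\infty$. Then $c(\theta)\le\kappa\eta/2$, and every plan in every problem satisfies*

$$\Delta\le\delta+2\sqrt{\kappa\delta}.\tag{II-3}$$

*If an inequality $\Delta\le C'\delta+C\sqrt\delta$ holds for this $b$ in all problems with two cells and two periods, then $C\ge2\sqrt\kappa$.*

For exponential detection $\kappa=4/e^2$, and therefore

$$\max_t\delta_t\le\Delta\le\delta+\frac4e\sqrt\delta .$$

## Proof of the Inequalities

*Proof of (II-2).* Assume (ii). Fix a competing plan $\varphi$ and set

$$h_t=z_t^\varphi-z_t,\qquad A=\sum_t\max(h_t,0),\qquad B=\sum_t\max(-h_t,0).$$

Then $Z^\varphi=Z+A-B$. Since exposures are nonnegative, $B\le Z$. This is what makes the estimate independent of the horizon and the effort.

Replacing $\psi_t$ alone by $(1-\theta)\psi_t+\theta\varphi_t$ is feasible, so $\delta_t\ge E[b(Z+\theta h_t)-b(Z)]$. The functions $s\mapsto b(Z\pm s)-b(Z)$ are concave and vanish at $0$. They are therefore subadditive for $s\ge0$ within their domains. Summing separately over positive and negative $h_t$ gives

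$$\delta\ge E\,D,\qquad D=b(Z+\theta A)+b(Z-\theta B)-2b(Z).\tag{II-4}$$

Now $Z+\theta A=\theta Z^\varphi+(1-\theta)(Z+\eta B)$. By concavity,

$$b(Z^\varphi)-b(Z)-\frac D\theta\le\frac{b(Z)-b(Z-\theta B)}\theta-\frac{b(Z+\eta B)-b(Z)}\eta .$$

The right side vanishes if $Z=0$. Otherwise its derivative in $B$ is $b'(Z-\theta B)-b'(Z+\eta B)\ge0$. It is thus at most its value at $B=Z$, which is $c_-(Z)+c_+(Z)$. Taking expectations, using (II-4), and taking the supremum over $\varphi$ proves (II-2).

*Proof that (ii) implies (iii).* The continuous function $q(x)=xb'(x)$ satisfies $0\le q(x)\le2[b(x)-b(x/2)]$, so it tends to zero at $0$ and at $\infty$. Hence it is bounded and is uniformly continuous as a function of $\log x$. With $r=1-\theta$, concavity gives

$$c_-(x)\le q(rx)/r-q(x),\qquad c_+(x)\le q(x)-rq(x/r).$$

Thus $c(\theta)\to0$, and we may take $\omega_b(\delta)=\inf_\theta\{\delta/\theta+2c(\theta)\}$. Clearly (iii) implies (i).

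*Proof of (II-3).* Insert $\sigma(dz)\le\kappa z^{-2}dz$ in (II-1) and substitute $z=x(1\mp s)$. This gives

$$c_-(x)\le\kappa\int_0^\theta\frac{1-s/\theta}{(1-s)^2}\,ds=\kappa\,\frac{-\log(1-\theta)-\theta}{\theta}\le\frac{\kappa\eta}2,$$

$$c_+(x)\le\kappa\int_0^\eta\frac{1-s/\eta}{(1+s)^2}\,ds\le\frac{\kappa\eta}2.$$

So (II-2) yields $\Delta\le\delta+\delta/\eta+\kappa\eta$ for all $\eta>0$. Take the infimum over $\eta$.

*Continuous time.* These proofs use only that each $z_t$ may be chosen, separately from the others, from a convex set of finite nonnegative random variables. Hence (II-2) and (II-3) also hold in the continuous-time model of reference [a]. One divides the time interval into finitely many windows and lets $\delta_t$ be the gain from replanning window $t$. They likewise hold when an allocation must stay in place for several periods, as in Chapter III of that reference.

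## Examples

Example 1 completes the proof of Theorem 2. Examples 2 and 3 show that (i) implies (ii), which completes the proof of Theorem 1.

*Example 1: The best constant.* We may assume $\kappa>0$. Fix $z$ with $b''(z)<0$; then $b'(z)>0$. Take two cells with sweep widths $z$ and $z+\epsilon$, and two periods with one unit of effort each. The target starts in either cell with probability $1/2$ and then moves to the other.

Let $\psi$ search only the first cell. Comparison with searching only the second gives $\Delta\ge b(z+\epsilon)-b(z)$, while

$$\delta=\max_{0\le s\le1}\{b(z-sz)+b(z+s(z+\epsilon))-2b(z)\}.$$

Put $s=\epsilon v$ and divide the expression in braces by $\epsilon^2$. As $\epsilon\to0$, it converges locally uniformly to $vb'(z)-v^2z^2|b''(z)|$. By concavity in $v$ the maxima also converge, so

$$\delta\sim\frac{\epsilon^2b'(z)^2}{4z^2|b''(z)|}.$$

It follows that $C\ge2z\sqrt{|b''(z)|}$. Now take the supremum over $z$.

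In the next two examples there is one unit of effort per period, and path probabilities are proportional to stated weights. A path not mentioned in a period lies in a cell of sweep width zero. We may give a path any *base exposure* by adding a period in which it alone occupies a cell with that sweep width, and searching that cell. The basic condition holds automatically in such periods.

*Example 2: A corner.* Suppose $b$ is concave and $b'(z-)>b'(z+)$ for some $z>0$. Paths 1 and 2 have weight 1. Path 3 has weight $\epsilon$ and base exposure $z/2$. In period 1, two cells of sweep width $z$ contain the paths $\{1\}$ and $\{2,3\}$. In period 2 they contain $\{2\}$ and $\{1,3\}$.

Search the first cell in both periods. The one-sided derivative for shifting effort in either period is a positive multiple of

$$b'(z+)-b'(z-)+\epsilon\, b'(\tfrac z2+).$$

This is negative for small $\epsilon$, so $\delta=0$ by concavity. Searching the second cell in both periods leaves paths 1 and 2 with exposure $z$ and raises that of path 3 from $z/2$ to $5z/2$. This is a strict improvement, because $b'(z-)>0$.

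*Example 3: A nonconcave detection function.* If $b$ is not concave, continuity provides an interval $[z,z+2h]$ in whose interior $b$ lies strictly below its chord. Put

$$d=\tfrac12[b(z+2h)-b(z)]>0,\qquad u(s)=b(z+hs)-b(z)-ds.$$

Then $u(0)=u(2)=0$ and $u<0$ on $(0,2)$. Choose $0<\tau<d$ so that $u<-2\tau$ on $[1/2,3/2]$.

As $\epsilon\to0$, uniformly for $0\le v\le1$,

$$\frac1\epsilon\int_0^{z+2h}[b(a+\epsilon v)-b(a)]\,da\to v\,[b(z+2h)-b(0)].$$

Rescaling and taking a Riemann sum, we obtain $\epsilon>0$ and a finite sum $\ell(v)=\sum_jw_jb(a_j+\epsilon v)$, with $w_j>0$, such that

$$|\ell(v)-\ell(0)-(d-\tau)v|\le\tau/8\qquad\text{on }[0,1].$$

Take a main path of weight 1 and base exposure $z$. Add two groups of paths, each with weights $w_j$ and base exposures $a_j$. In period $i=1,2$, the main path occupies a cell of sweep width $h$ and group $i$ occupies a cell of sweep width $\epsilon$. Put effort $x_i$ in the first cell and $1-x_i$ in the second; wasting effort never helps. Up to a positive factor and an additive constant, the detection probability is

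$$u(x_1+x_2)+\tau(x_1+x_2)+r(x_1,x_2),\qquad |r|\le\tau/4.$$

Maximize this continuous function subject to $x_1+x_2\le3/2$. Comparison with $(0,0)$ shows that a maximizer has $x_1+x_2<1/2$. Any change in one coordinate then preserves the constraint, so $\delta=0$. But the value there is at most $3\tau/4$, whereas the value at $(1,1)$ is at least $7\tau/4$. ∎

# CHAPTER III

# BEST CONSTANTS FOR A GIVEN TARGET MOTION

In this chapter detection is exponential. The first section determines when the square root in (II-3) can be replaced by a linear bound on logarithms of failure probabilities. The second specializes to Markov chains.

## A Two-Sided Condition

Write $F=1-P$ and set

$$G=\sup_\varphi\log\frac{F[\psi]}{F[\varphi]},\qquad \gamma_t=\log\frac{F[\psi]}{F[\Xi_t\psi]},\qquad\Gamma=\sum_t\gamma_t.$$

A *tilt* of a path law is obtained by multiplying it by $\exp\sum_tg_t(X_t)$, with the $g_t$ bounded, and normalizing. Let $\alpha$ and $\beta$ be the infimum and supremum of

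$$\frac{\operatorname{Var}_R\sum_th_t(X_t)}{\sum_t\operatorname{Var}_Rh_t(X_t)}\tag{III-1}$$

over all tilts $R$ of the law of $X$ and all bounded $h_t$ for which the denominator is positive. We exclude deterministic motion, for which there are no such $h_t$. Then $0\le\alpha\le1\le\beta\le T$.

**THEOREM 3.** *For exponential detection, every plan satisfies*

$$\alpha G\le\Gamma\le\beta G,\tag{III-2}$$

*where the left side is read as zero if $\alpha=0$. For each nondeterministic motion, $\alpha$ and $\beta$ are the best constants valid for all plans, efforts, and time-dependent sweep widths.*

**LEMMA.** *Let $Q$ be the law of $X$ given that $\psi$ fails. For real measurable $h_t=h_t(X_t)$,*

$$\frac1\alpha\sum_t\log E_Qe^{\alpha h_t}\le\log E_Qe^{\sum_th_t}\le\frac1\beta\sum_t\log E_Qe^{\beta h_t},$$

*the first inequality being asserted when $\alpha>0$.*

*Proof.* Truncating the exposures shows that every tilt of $Q$ is a total variation limit of tilts of the law of $X$. The bounds $\alpha,\beta$ on (III-1) therefore hold for tilts of $Q$.

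It suffices to treat simple $h_t$. Bounded functions then follow by uniform approximation, functions bounded above by bounded convergence, and the rest by monotone convergence. Replacing $X_t$ by the level set of $h_t$ containing it, we may assume that $X_t$ takes finitely many values, each with positive probability.

Let $S$ be the set of tuples $\nu=(\nu_t)$ of strictly positive probability vectors on these values. Put

$$\langle h,\nu\rangle=\sum_tE_{\nu_t}h_t,\qquad\Lambda(h)=\log E_Qe^{\sum_t h_t}.$$

Then $\nabla\Lambda(h)$ is the tuple of marginals of the tilt $Q^h$ of $Q$ by $h$. We use the mean value parametrization of a finite exponential family (reference [p], Theorem 3.6). After the directions of zero variance are factored out, $\nabla\Lambda$ is a diffeomorphism onto the relative interior $M$ of the polytope of marginal tuples of laws absolutely continuous with respect to $Q$. In particular, $M$ is convex and $M\subset S$.

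Let $I$ be the convex conjugate of $\Lambda$. At $\nu=\nabla\Lambda(h)$, its second derivative in a direction $\xi$ parallel to $M$ is the inverse covariance form

$$\sup_g\Big\{2\langle g,\xi\rangle-\operatorname{Var}_{Q^h}\sum_tg_t\Big\}.$$

Let $I_0(\nu)=\sum_tH(\nu_t|Q_t)$, where $H$ is relative entropy and $Q_t$ is the marginal of $Q$. Its second derivative is the same expression with $\sum_t\operatorname{Var}_{\nu_t}g_t$ as the variance term. Both $I$ and $I_0$ vanish to first order at $\nabla\Lambda(0)$. Integration along segments gives, on $M$,

$$I\ge I_0/\beta,\qquad\text{and}\qquad I\le I_0/\alpha\ \text{ if }\alpha>0.$$

Moreover, for $a>0$,

$$\Lambda(h)=\max_{\nu\in M}\{\langle h,\nu\rangle-I(\nu)\},\qquad\frac1a\sum_t\log E_Qe^{ah_t}=\max_{\nu\in S}\{\langle h,\nu\rangle-I_0(\nu)/a\}.$$

This proves the upper inequality. The lower one follows once we show that $\alpha>0$ forces $M=S$.

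If $\alpha>0$, the sum $\sum g_t$ is almost surely constant only when every $g_t$ is constant. Hence $M$ is open in $S$. If $M\ne S$, then $M$ has a boundary point $\nu\in S$. A supporting hyperplane provides $g$, with some $g_t$ nonconstant, such that $\sum g_t\le\langle g,\nu\rangle$ almost surely. Along tilts whose marginals tend to $\nu$, the mean of this bounded sum tends to its upper bound, so its variance tends to zero. But $\sum_t\operatorname{Var}_{\nu_t}g_t>0$, which contradicts $\alpha>0$. ∎

*Proof of (III-2).* Suppose $\alpha>0$. Given $\varphi$, put $h_t=z_t-z_t^\varphi$, so that $F[\varphi]/F[\psi]=E_Qe^{\sum h_t}$. Replacing $\psi_t$ alone by $(1-\alpha)\psi_t+\alpha\varphi_t$ multiplies $F$ by $E_Qe^{\alpha h_t}$. This factor is at least $e^{-\gamma_t}$, so the lemma gives $G\le\Gamma/\alpha$.

Next let $h_t$ be $z_t$ minus the period $t$ exposure of $\Xi_t\psi$. In all periods at once, move the fraction $1/\beta$ of the way from $\psi_t$ to $(\Xi_t\psi)_t$. By the lemma, this multiplies $F$ by

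$$E_Qe^{\sum h_t/\beta}\le\prod_t(E_Qe^{h_t})^{1/\beta}=e^{-\Gamma/\beta}.$$

Hence $G\ge\Gamma/\beta$.

*Proof that the constants are best.* Fix a tilt $R$. Write its density as a multiple of $e^{-\sum a_t(X_t)}$, with bounded $a_t\ge1$. Fix bounded $h_t$ with $E_Rh_t=0$, and let $V$ and $V_0>0$ be the numerator and denominator of (III-1).

Given laws $\nu_t$ equivalent to the marginals $R_t$, take $W_t=(d\nu_t/d\mu)^{-1}$ where this density is positive and $W_t=0$ elsewhere. Take $m(t)=E_{\nu_t}a_t$. The feasible exposures are then exactly the functions $a_t+u_t\ge0$ with $E_{\nu_t}u_t\le0$. Their failure probability is proportional to $E_Re^{-\sum u_t}$. Below, $s$ is a fixed real number and $\epsilon\to0$.

For $\beta$, choose $\nu_t=R_t$. By Jensen's inequality, $u=0$ is optimal. The plan $u_t=\epsilon h_t$ has $G=\epsilon^2V/2+O(\epsilon^3)$. Changing one $u_t$ at a time to $(1-s)\epsilon h_t$ shows that

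$$\Gamma\ge\epsilon^2(sV-s^2V_0/2)+O(\epsilon^3).$$

If $V>0$, the choice $s=V/V_0$ gives $\liminf\Gamma/G\ge V/V_0$.

For $\alpha$, choose $\nu_t=(1-\epsilon h_t)R_t$ and the plan $u=0$. Jensen's inequality gives $\log E_Re^{-u_t}\ge-H(\nu_t|R_t)$ for every feasible $u_t$. Thus $\Gamma\le\epsilon^2V_0/2+O(\epsilon^3)$. The competitor $u_t=s\epsilon(h_t+\epsilon\operatorname{Var}_Rh_t)$ is feasible and shows that

$$G\ge\epsilon^2(sV_0-s^2V/2)+O(\epsilon^3).$$

Any constant $\alpha'>0$ for which $\alpha'G\le\Gamma$ always holds must therefore satisfy $\alpha'(2s-s^2V/V_0)\le1$ for all $s$. This forces $\alpha'\le V/V_0$. Varying $R$ and $h$ completes the proof. ∎

## Markovian Motion

**COROLLARY.** *Suppose detection is exponential, $X$ is Markov, and $X_t$ takes values in $Y_t\subset Y$. Suppose the transition densities are positive on $Y_t\times Y_{t+1}$ and satisfy there, for some $K\ge1$,*

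$$\tau_t(x,y)\tau_t(x',y')\le K^2\tau_t(x,y')\tau_t(x',y).$$

*Then $\Gamma/K\le G\le K\Gamma$. Neither constant can be improved uniformly over such problems and all $T$.*

*Proof.* Put $\rho=(K-1)/(K+1)$. Under a tilt, $X$ remains Markov, and $(X_t,X_{t+1})$ has a density of the form $f(x)\tau_t(x,y)g(y)$. Any two conditional laws of one coordinate given the other thus have a density ratio lying in some interval $[l,K^2l]$ containing 1. They coincide if $K=1$. Otherwise their total variation distance is at most

$$\frac{(1-l)(K^2l-1)}{(K^2-1)l}\le\rho .$$

So the operator $Ah=E[h(X_{t+1})\mid X_t]$ and its adjoint both contract oscillations by $\rho$. For bounded $h$ of mean zero, $\|(A^*A)^nh\|_2\le\rho^{2n}\operatorname{osc}h$. By the spectral theorem, $A$ has norm at most $\rho$ on the mean-zero subspace of $L^2$.

For centered $h_t$, let $u_t=E[\sum_{s\ge t}h_s\mid X_t]$ and $v_t=E[u_{t+1}\mid X_t]$, with $v_T=0$. Put $U^2=\sum\|u_t\|_2^2$ and $V^2=\sum\|v_t\|_2^2$, so that $V\le\rho U$. We have $h_t=u_t-v_t$, and

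$$\sum_th_t=u_1+\sum_{t<T}(u_{t+1}-v_t)$$

is an orthogonal sum with variance $U^2-V^2$. Since $(U-V)^2\le\sum\|h_t\|_2^2\le(U+V)^2$, the ratio (III-1) lies in $[1/K,K]$. Apply Theorem 3.

For sharpness, take the stationary chain on $\{-1,1\}$ that stays in place with probability $(1+\rho)/2$. As $T\to\infty$, the ratio (III-1) tends to $K$ for $h_t=X_t$ and to $1/K$ for $h_t=(-1)^tX_t$. ∎

*Limitation.* In a finite problem, $M=S$ requires every sequence of individually possible cells to be a possible path. Thus $\alpha=0$ for motions with forbidden transitions between such cells, including the Markovian fans of reference [a]. For these, no bound $G\le C\Gamma$ holds uniformly over efforts and sweep widths. Theorem 2 still applies.

# CHAPTER IV

# RATE OF CONVERGENCE OF THE ALGORITHM

Let $\Delta_k$ be the shortfall after $k$ passes. The first section bounds $\Delta_k$ uniformly over search problems. The second gives a matching example for exponential detection.

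## Proof of Convergence

**THEOREM 4.** *Suppose $b$ is concave and is differentiable on $(0,\infty)$. From any initial plan, for $k\ge1$ and $0<\theta<1$,*

$$\Delta_k\le\frac1{k\theta}+(T-1)c(\theta).\tag{IV-1}$$

*Under the hypotheses of Theorem 2,*

$$\Delta_k\le\frac{2\kappa(T-1)+3}{k}.\tag{IV-2}$$

*Under those same hypotheses, $kT$ reallocations at independent, uniformly chosen periods leave an expected shortfall of at most $(4\kappa+2)/k$.*

*Proof.* We allow $b'(0)=\infty$, with $0\cdot\infty=0$. Consider one pass. Let $Z^t$ be the total exposure after its $t$-th step, and $z_t$ the new exposure in period $t$. Let $g_t$ be the gain at that step and $g=\sum g_t$. For every plan $\varphi$,

$$E[b'(Z^t)z_t^\varphi]\le E[b'(Z^t)z_t]\le1.\tag{IV-3}$$

The second inequality follows from $xb'(x)\le1$. The first follows from optimality in period $t$, by monotone convergence of the difference quotients toward $\varphi_t$, which are bounded below by $-1$.

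Put $J(x)=b(x)-xb'(x)$, so that $J(y)-J(x)=\int_x^yz\,\sigma(dz)$ for $x\le y$. Let $U$ and $V$ be the largest and smallest of $Z^1,\dots,Z^T$. The tangent inequality at $U$ gives

$$b(Z^\varphi)\le J(U)+b'(U)Z^\varphi\le J(U)+\sum_tb'(Z^t)z_t^\varphi.$$

Since $Z^t\ge\max(V,z_1+\dots+z_t)$, we also have

$$\sum_tb'(Z^t)z_t\le\int_0^{Z^T}b'(\max(V,s))\,ds=b(Z^T)-J(V).$$

Combining these with (IV-3), the shortfall $\Delta$ at the end of the pass satisfies

$$\Delta\le E[J(U)-J(V)]\le\sum_{t=2}^TE\,|J(Z^t)-J(Z^{t-1})|.\tag{IV-4}$$

Define

$$B(x,y)=b(y)-b(x)-b'(y)(y-x)=\int|z-x|\,\sigma(dz),$$

the integral being taken between $x$ and $y$. Applying (IV-3) with $\varphi$ equal to the old plan shows that $E\,B(Z^{t-1},Z^t)\le g_t$.

For $x>0$, the positive part of $z-|z-x|/\theta$ is dominated on either side of $x$ by the corresponding integrand of (II-1), extended by zero. For $x=0$ it vanishes. Therefore

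$$|J(y)-J(x)|\le B(x,y)/\theta+c(\theta),$$

and (IV-4) becomes

$$\Delta\le g/\theta+(T-1)c(\theta).\tag{IV-5}$$

One of the first $k$ passes gains at most $1/k$, and the shortfall never increases. This proves (IV-1).

Under the hypotheses of Theorem 2, put $L=\kappa(T-1)/2$. Optimizing (IV-5) gives $\Delta\le g+2\sqrt{Lg}$. If $\Delta>0$, it follows that

$$g\ge(\sqrt{L+\Delta}-\sqrt L)^2\ge\frac{\Delta^2}{4L+2\Delta}.$$

In pass $k$ we have $g=\Delta_{k-1}-\Delta_k$ and $\Delta=\Delta_k\le1$. Hence $1/\Delta_k-1/\Delta_{k-1}\ge1/(4L+3)$ whenever $\Delta_k>0$. Summing proves (IV-2).

The same algebra applied to (II-3) gives $\delta\ge\Delta^2/(4\kappa+2)$. A random reallocation gains $\delta/T$ on average. By Jensen's inequality, the expected shortfalls $d_n$ after $n$ steps satisfy

$$d_{n+1}\le d_n-\frac{d_n^2}{(4\kappa+2)T}.$$

Taking reciprocals and summing gives $d_n\le(4\kappa+2)T/n$. ∎

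## A Slowly Converging Example

**THEOREM 5.** *There is an absolute constant $c_1>0$ with the following property. For every $T\ge4$ and $k\ge T^2$, there is a three-cell problem with exponential detection in which the algorithm, started from the zero plan, has $\Delta_k\ge c_1T/k$. The motion is a mixture of three Markov chains.*

*Proof.* Put $N=T-1$, $l=k-1\ge N^2$, and $\epsilon=c_0N^2/l$. Here $c_0\le1/2$ is a small positive absolute constant chosen below. All $O$-terms have absolute constants.

*A two-scenario problem.* First take $N$ periods and two cells, $+$ and $-$, of sweep width 1. In a scenario of weight 1, the target chooses a cell by a fair coin and stays there. In a scenario of weight $\epsilon$, it tosses a new fair coin in each period. The effort per period is $4/N$, divided as $2/N\pm x_t$. The failure probability is

$$\frac{e^{-2}}{1+\epsilon}(\cosh S+\epsilon\Pi),\qquad S=\sum_tx_t,\quad\Pi=\prod_t\cosh x_t.\tag{IV-6}$$

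It is least at $x=0$.

Index the starting values as $x_{1-N},\dots,x_0$. Let the $n$-th reallocation replace $x_{n-N}$ by $x_n$, and write $S_n,\Pi_n$ for the resulting sum and product. Define

$$y_n=N^{-1}\cos\zeta n,\qquad\zeta=\frac{2\pi}{N+\epsilon},\qquad e_n=x_n-y_n.$$

Start with $x_n=y_n$ for $n\le0$. We show that $x_n$ stays close to this wave for $l$ passes.

*One reallocation.* As a function of the new value $x\in[-2/N,2/N]$, expression (IV-6) is strictly convex. Its derivative has the sign of

$$\Phi_n(x)=S_{n-1}+x-x_{n-N}+\operatorname{arsinh}\Big(\epsilon\Pi_{n-1}\frac{\sinh x}{\cosh x_{n-N}}\Big).$$

With $p=\epsilon\Pi_{n-1}=\epsilon+O(\epsilon/N)$, the last term is $px+O(\epsilon N^{-3})$. If the preceding reallocation was interior, then $\Phi_{n-1}(x_{n-1})=0$, and so

$$S_{n-1}=-px_{n-1}+O(\epsilon N^{-3}).$$

For the first step, summing the cosines gives instead

$$S_0=\frac{\sin(\zeta/2)-\sin((\tfrac12+\epsilon)\zeta)}{2N\sin(\zeta/2)}=-px_0+O(\epsilon N^{-2}).$$

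Since $y_{n-N}=N^{-1}\cos(\zeta n+\epsilon\zeta)$, the first-order Taylor terms cancel in $(y_n-y_{n-N})+\epsilon(y_n-y_{n-1})$. As $y_n-y_{n-1}=O(N^{-2})$, it follows that

$$(1+p)y_n-y_{n-N}-py_{n-1}=O(\epsilon N^{-3}).$$

Together these estimates give

$$\Phi_n(x)=(1+p)(x-y_n)-e_{n-N}-pe_{n-1}+r_n(x).\tag{IV-7}$$

Here $|r_1|\le NR$, and $|r_n|\le R$ after an interior step, where $R=C\epsilon N^{-3}$ and $C$ is absolute.

*Accumulation of errors.* Put $R_j=(N+j)R$ and require $c_0\le1/(8C)$. Then $R_l\le2lR\le1/(4N)$. We claim that, for $1\le n\le Nl$, step $n$ is interior and $|e_n|\le R_j$, where $j=\lceil n/N\rceil$.

By induction, $|e_{n-N}|+|r_n|\le R_j$ and $|e_{n-1}|\le R_j$. Hence (IV-7) gives

$$\Phi_n(y_n-R_j)\le0\le\Phi_n(y_n+R_j).$$

Both points are interior, and the minimizer lies between them. This proves the claim.

*The remaining shortfall.* Since $\zeta\le2\pi/3$ and $\epsilon\le1/2$, any $N$ consecutive indices satisfy

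$$\Big|\sum\cos2\zeta n\Big|\le\frac{\sin\epsilon\zeta}{\sin\zeta}\le1.$$

Thus $\sum y_n^2\ge(N-1)/(2N^2)\ge1/(3N)$. By the triangle inequality, the plan after $l$ passes has

$$\sum x_n^2\ge\frac1N\Big(\frac1{\sqrt3}-\frac14\Big)^2\ge\frac1{10N}.$$

Since $\Pi\ge1+\frac12\sum x_n^2$, its failure probability exceeds that of $x=0$ by at least

$$\frac{\epsilon}{40e^2N}=\frac{c_0N}{40e^2l}.\tag{IV-8}$$

*Starting from the zero plan.* Add a last period with effort $m$, in which both scenarios move to a third cell of sweep width zero. Add a third scenario of weight $e^6$. It occupies cell $+$ in the last period. In periods $t\le N$ it independently occupies $+$ with probability $\pi_t$, and $-$ otherwise.

At step $t\le N$ of the first pass, let $w_\pm$ be the undetected weights in the two cells. The first two scenarios contribute at most 1 to each. The third has total undetected weight at least $e^2$, since its exposure so far is at most 4. As $\pi_t$ ranges over $[0,1]$, the ratio $w_+/w_-$ therefore covers $[e^{-2},e^2]$.

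The step selects $x=\frac12\log(w_+/w_-)$ whenever this value is feasible. We may thus choose the $\pi_t$ successively, independently of $m$, so that the first pass produces $y_{1-N},\dots,y_0$.

The last period always assigns its effort to cell $+$. In later passes the third scenario therefore carries the factor $e^{-m}$. Each reallocation depends continuously on $w_\pm$, so as $m\to\infty$ the next $l$ passes converge to those analyzed above. For large $m$, the shortfall after $k=l+1$ passes is at least (IV-8) divided by $2(1+e^6)$. Since $N\ge3T/4$ and $l\le k$, the theorem follows. ∎

## Outstanding Problems

For exponential detection, $T\ge4$, and $k\ge T^2$, Theorems 4 and 5 determine the worst-case error up to an absolute factor. They also show that random order removes the factor $T$. We have not determined the worst case for $T<k<T^2$. Theorem 2 identifies the leading term of the best bound as $\delta\to0$, but we do not claim that the additional term $\delta$ is best possible.
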